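# The Decision Value of Uncertain Linkage: Minimax Shadow Evaluation under Arbitrary Bounded-Width Mispairing

Claude

*Autonomous unpublished manuscript*

## Abstract

A shadow score is most useful when it can be matched to the production score of the same request. The minimax value of imperfect matching is known when failures replace shadow requests by fresh ones, independently across calls. We determine it, up to logarithmic factors, for every known linkage mechanism that acts on independent records of bounded size and does not depend on the scores. This includes shuffled batches, lost scores, candidate lists, and dependent failures. For bounded i.i.d. losses in a known paired Bernstein class, regret is governed by an explicit *linkage spectrum*, computed from binary scores and minimized over one base rate. Mechanisms with finitely many tags then admit a classification. With a fixed number of actions, a linear Bernstein condition, and full budget, minimax regret is $O(\log T)$, or $\Theta(T^{d/(2d+1)})$ for an integer $d\ge1$, or $\Theta(\sqrt T)$. Every $d$ occurs, and mechanisms with identical pairwise match probabilities can have different exponents.

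## 1 Introduction

Two similar models usually succeed and fail on the same requests. Scoring a candidate in the shadow of the production model exploits this agreement, provided the evaluator knows which scores belong together. Anonymous (2026) asks how incomplete provenance limits the benefit, and answers the question for one failure mode: a shadow call is independently redirected to a fresh request. If $Z$ is the posterior probability of that event, the precision of a call at paired-noise scale $s$ is $\mathbb E[1/(s+Z)]$.

Logs also fail in other ways. A batch returns out of order with a few scores missing. A timestamp narrows a shadow score to several production requests. A faulty worker breaks some of the pairs in a batch but never all of them. Provenance then describes a joint law on matchings, and the scores themselves can rule matchings out. We ask:

*What determines the value of a shadow budget when the hidden correspondence within a record has an arbitrary law?*

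The answer depends on how visible a single disagreement between the two models is. Mislinkage conceals disagreements, and how well it does so depends on the base rate of the losses. A small base rate can make concealment more effective, but it also makes unpaired production scores more precise. The least favorable balance between these effects determines the regret.

### 1.1 Overview of Our Results

Throughout, the mechanism and the class parameters are known, the matching is independent of the scores, and constants depend on the record size.

**A minimax characterization.** Theorem 2 bounds minimax regret above and below through one spectrum, for any law on matchings and any tag space. The bounds differ by a factor $O(\log(2N)\log(2T))$ for $N$ actions and $T$ rounds. The lower bound uses two-valued losses, while the upper bound holds for all losses in $[0,1]$. The main step is a nonlinear estimator that transfers the precision of the binary experiment to real-valued scores (Theorem 1). The factor $\log T$ cannot be removed in general (Proposition 1).

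**A classification of finite mechanisms.** With finitely many tags, a mechanism has a *degree* $d\in\{0,1,\dots,\infty\}$. For fixed $N$, a linear Bernstein condition, budget $B$, and $1\le d<\infty$, minimax regret has exact order
$$\sqrt T\,\min\bigl\{1,(\sqrt T/B)^{1/(2d+1)}\bigr\}$$
(Theorem 3). The possible full-budget exponents are $0,\frac13,\frac25,\frac37,\dots$ and $\frac12$. Independent resampling with finitely many tags produces only $0$ and $\frac12$.

**Concrete mechanisms.** A shuffled batch with at least one link and exactly $d$ unmatched scores on each side has degree $d$. When pairs are resampled and some pair always survives, the degree is the largest possible number of failures, whatever their mean (Corollary 1).

**Related work.** Appendix A compares these results with earlier ones and credits the techniques used.

## 2 Settings and Preliminaries

There are $N\ge2$ actions and $T$ rounds. Each request carries an independent loss vector $(Y_1,\dots,Y_N)\in[0,1]^N$ with law $P$. Put $\mu_a=\mathbb EY_a$ and $\Delta_a=\mu_a-\min_b\mu_b$. We use the class of Anonymous (2026).

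**Definition 1.** Let $\gamma\in[1,2]$, $v\ge1$, and $\nu\in[0,1]$. The class $\mathcal V_\gamma(v,\nu)$ consists of the laws with an optimal action $a_*$ such that $\mathbb E(Y_a-Y_{a_*})^2\le v\Delta_a^{2-\gamma}+\nu$ for all $a$, where $0^0=1$. The *linear* condition is $\gamma=1$, $\nu=0$.

**Definition 2.** Let $\Omega_1$ and $\Omega_2$ be nonempty sets of production slots and shadow slots. A *linkage channel* of width $m=|\Omega_1|+|\Omega_2|$ is a joint law of a tag $C$, with values in a standard Borel space, and a partial matching $\pi$ between $\Omega_1$ and $\Omega_2$. The edges of $\pi$ are called *links*.

At each step, a policy uses its history to choose one of two operations.

- In a *plain round*, it serves an action on a fresh request and observes the loss.
- In a *record* for distinct actions $(a,b)$, it serves $a$ for $|\Omega_1|$ rounds. A fresh pair $(C,\pi)$ is drawn. Each link and each unlinked slot receives its own fresh request. Production slots show the loss of $a$ and shadow slots show the loss of $b$. The policy observes $C$ and the $m$ scores, but not $\pi$.

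The expected number of records must be at most $B\in[0,T]$ under every law in the class. Counting individual shadow calls instead would change only constants. Regret is $R_T=\mathbb E\sum_{t\le T}\Delta_{A_t}$, where $A_t$ is the action served in round $t$. Its minimax value over $\mathcal V_\gamma(v,\nu)$ is $\mathfrak R$. The case $m=2$ is the independent-resampling model.

Write $\beta=B/T$ and $\bar p=\min\{p,1-p\}$. Unless stated otherwise, constants in $\lesssim$, $\asymp$, and $O(\cdot)$ depend only on $m$.

## 3 Learning with Uncertain Linkage

### 3.1 Linkage Spectrum

A *pattern* is a vector $\sigma\in\{0,1\}^{\Omega_1\cup\Omega_2}$, and $|\sigma|$ is its number of ones. Given $C=c$, draw $\pi$, color each request $1$ independently with probability $p$, and let each slot show the color of its request. Let $A^0_p(c,\sigma)$ be the probability of the pattern $\sigma$. This describes two models that always agree.

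To insert one disagreement, force a link $\ell$ to show $1$ in its production slot and $0$ in its shadow slot, and color the other requests as before. Define
$$A^+_p(c,\sigma)=\mathbb E\Bigl[\sum_{\ell\in\pi}\mathbb P\bigl(\sigma\mid\pi,\ \ell\text{ forced to }(1,0)\bigr)\Bigm|C=c\Bigr].$$
Define $A^-_p$ in the same way with $(0,1)$. Write $\langle f\rangle=\mathbb E\sum_\sigma f(C,\sigma)$. For $0<s\le1$, set
$$h_p=A_p^+-A_p^-,\qquad W_p=A_p^0+s(A_p^++A_p^-),\qquad I(p,s)=\bigl\langle h_p^2/W_p\bigr\rangle,$$
with $0/0=0$. The **linkage spectrum** is
$$\mathsf H(s)=\inf_{0<p\le1/2}\Bigl\{\frac1p+\beta\,I(p,s)\Bigr\}.\tag{1}$$
The first term is the precision of a production score at base rate $p$. The second is the precision that records add per round. Set
$$S(\varepsilon)=\min\{1,v\varepsilon^{2-\gamma}+\nu\},\qquad \mathsf J(\varepsilon)=\varepsilon^2\mathsf H(S(\varepsilon)),\qquad e(x)=\sup\{\varepsilon\in(0,1]:\mathsf J(\varepsilon)\le x\}.$$

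### 3.2 Linkage-Aware Comparison

Although (1) involves only binary patterns, its precision is attainable for all bounded losses.

**Theorem 1.** *Fix a known channel of width $m$, $\beta\in[0,1]$, $s\in(0,1]$, and $n\ge1/(s^2\mathsf H(s))$. There is a procedure that serves only two given actions $a,b$, always uses $O(n)$ rounds and $O(\beta n)$ records, and estimates $\mu_a-\mu_b$ with mean squared error*
$$O\bigl(1/(n\mathsf H(s))\bigr)$$
*whenever $\mathbb E(Y_a-Y_b)^2\le s$.*

The procedure thresholds a record at each level $t\in[0,1]$, applies the binary score $h_p/W_p$ at an estimated base rate, and integrates over $t$. This construction needs a correction. Small differences of size $\sqrt s$ can cross every threshold with probability of order $\sqrt s$, whereas the binary score is tuned to disagreements of probability $s$.

We therefore suppress a large binary score whenever an observed loss lies close to the threshold. Suppression controls the variance but introduces a bias. That bias is a polynomial in the law of $(Y_a,Y_b)$ with a small first derivative, so a U-statistic removes it at no cost in rate. Appendix B.2 gives the construction and proof.

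### 3.3 Minimax Guarantees

**Theorem 2.** *For a channel of width $m$ and any $N,T,B,\gamma,v,\nu$ as above, put*
$$\varepsilon_*=e\Bigl(\frac{N\log(2N)}T\Bigr),\qquad \Lambda=\sup_{\varepsilon_*\le u\le1}\Bigl(1+\log\frac u{\varepsilon_*}\Bigr)\frac{u\,\mathsf J(\varepsilon_*)}{\varepsilon_*\,\mathsf J(u)}.$$
*Then*
$$T\,e(N/T)\ \lesssim\ \mathfrak R\ \lesssim\ \Lambda\,T\varepsilon_*.\tag{2}$$
*Moreover, $\varepsilon_*\le\log(2N)\,e(N/T)$ and $\Lambda\lesssim\log(2T)$. The upper policy knows the channel and $(\gamma,v,\nu)$, and never opens more than $B$ records. The lower bound applies to all policies with this knowledge and expected budget $B$.*

The factor $\Lambda$ is bounded independently of $T$ whenever $\mathsf J$ grows at least like a fixed power greater than one. This holds for every channel when $\gamma>1$ is fixed, and for every finite channel of positive degree, defined next. Appendices B.3 and B.4 prove the theorem.

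## 4 Consequences of the Spectrum

Suppose there are finitely many tags, each of positive probability. Call $(c,\sigma)$ a *witness* if every matching possible under $c$ links two slots on which $\sigma$ differs. A witness proves that the models disagreed somewhere. Define
$$I_0(p)=\Bigl\langle\mathbf 1\{\text{witness}\}\,\frac{h_p^2}{A_p^++A_p^-}\Bigr\rangle .$$
This is a rational function of $p$. The **degree** $d$ of the channel is its order of vanishing at $p=0$, with $d=\infty$ if $I_0\equiv0$.

**Theorem 3.** *Fix a channel with finitely many tags. Its degree is infinite exactly when every tag gives positive probability to the empty matching. Otherwise $0\le d<\min\{|\Omega_1|,|\Omega_2|\}$.*

*Fix also $N,\gamma,v$, and let $\nu=0$. With constants depending on these parameters and the channel, the following hold uniformly over $0\le B\le T$.*

1. *If $d=\infty$, then $\mathfrak R\asymp\sqrt T$.*
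2. *If $1\le d<\infty$, then*
$$\mathfrak R\asymp\min\Bigl\{\sqrt T,\ \bigl(T^{d+\gamma}/B\bigr)^{1/(2d+\gamma)}\Bigr\}.\tag{3}$$
3. *If $d=0$, then (3) holds with an extra factor $\log(2T)$ in the upper bound.*

The proof shows that, for finite $d$ and $B\ge sT$, the total precision is
$$T\,\mathsf H(s)\asymp T^{d/(d+1)}(B/s)^{1/(d+1)}.$$
At positive degree, production traffic and shadow budget therefore combine multiplicatively. Under independent resampling they add.

**Corollary 1.**

1. *(One shadow slot.) Suppose $|\Omega_2|=1$, with any tag space, and let $Z=\mathbb P(\pi=\emptyset\mid C)$. Then $\mathsf H(s)\asymp1+\beta\,\mathbb E[1/(s+Z)]$.*
2. *(Shuffled batches with losses.) Suppose the tag is constant, $|\Omega_i|=k+u_i$, and $\pi$ is uniform among matchings with $k\ge1$ links. Then $d=\min\{u_1,u_2\}$.*
3. *(Dependent resampling.) Suppose the tag is constant, and $\pi$ is obtained from $k$ aligned links by deleting a uniformly random set of $M$ links. Let $M_{\max}$ be the largest possible value of the random number $M$. Then $d=M_{\max}$ if $M_{\max}<k$, and $d=\infty$ otherwise.*

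Part 1 recovers the spectrum of Anonymous (2026) and extends it to candidate lists. By part 2, a shuffled batch has degree zero if scores are lost on only one side. One unmatched score on each side raises full-budget regret under the linear condition to order $T^{1/3}$.

In part 3, fix $\mathbb EM=1$. Every aligned pair is then a link with probability $1-1/k$, yet the degree can be any of $1,\dots,k-1,\infty$. Pairwise match probabilities therefore do not determine the regret exponent.

Finally, the logarithm at degree zero can be necessary.

**Proposition 1.** *Let one shadow slot be linked to one of two production slots, chosen uniformly, with a constant tag. For $N=2$, $\gamma=1$, $\nu=0$, fixed $v$, and $B=T$, we have $T e(N/T)=\Theta(1)$ but $\mathfrak R=\Theta(\log T)$.*

In this example, shadowing a candidate reveals its improvements too slowly. The learner must also serve it and pay for doing so.

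## 5 Conclusion

For known, score-independent linkage on records of bounded width, one binary calculation determines the value of a shadow budget up to logarithmic factors. For finitely many tags it reduces to an integer degree. Our constants grow at least exponentially in the width, so the results do not cover growing records or unsegmented streams. Adaptation to an unknown channel also remains open.

# Appendix

## A Supplement to Section 1: Related work and theorem-level comparison

**Paired feedback.** Thune & Seldin (2018) and Saad et al. (2023) exploit small differences under exact pairing. The closest result is Theorem 1 of Anonymous (2026), which treats $m=2$. There, the infimum in (1) is attained at $p=1/2$, and weighted differences suffice. For that width, its upper bound has no factor $\Lambda$, and the paper also gives policies that need less prior knowledge. We take from it the loss class, the passage from $\mathsf H$ to $\mathsf J$ and $e$, and the form of the hard family, to which we add a variable base rate.

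**Hidden correspondences.** Work on broken samples studies inference about dependence after the pairing is lost (DeGroot & Goel, 1980; Bai & Hsing, 2005; Jiao et al., 2025; Bi et al., 2026). Chen et al. (2026) obtain square-root learning rates under an unknown perfect matching in a candidate graph, with a Laplacian energy as effective sample size. Hang et al. (2026) study two-sample tests that remain valid under a hidden perfect matching. A perfect matching leaves the sum of differences unchanged, so the difficulty in our problem comes from unlinked scores whose positions are unknown. Theorem 3 is analogous in form to the classification of finite partial monitoring (Bartók et al., 2014), but has infinitely many exponents.

**Techniques.** Matching a hardest one-dimensional subproblem with an estimator is a classical strategy (Donoho & Liu, 1991). The signed measure in Step 6 below uses the match-probability correction familiar from record linkage (Lahiri & Larsen, 2005). Step 1 reproves a standard empirical ratio bound (Shorack & Wellner, 1986). The regret policy is action elimination (Even-Dar et al., 2006).

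## B Supplement to Section 3: Linkage guarantees

### B.1 Elementary properties

Let $A_p^*(c,\sigma)$ be defined like $A_p^+$, but summing over all requests and both colors, and forcing the selected request to have the selected color.

**Lemma 1.**

(a) *We have $\langle A_p^++A_p^-\rangle\le m$ and $I(p,s)=I(1-p,s)\le m/s$. The function $\mathsf H$ is nonincreasing, $s\mathsf H(s)$ is nondecreasing, and $2\le\mathsf H(s)\le2m/s$. For $0<x\le1$,*
$$x^2\mathsf J(\varepsilon)\le\mathsf J(x\varepsilon)\le x^\gamma\mathsf J(\varepsilon).\tag{4}$$

(b) *Let $p\le1/2$. If $\sigma$ agrees across every link of some matching with probability at least $w$ given $c$, then $h_p^2/W_p\le m^22^m/(wp)$ at $(c,\sigma)$.*

(c) *Let $p\in[0,1]$, $q\in(0,1)$, and $\rho\ge\max\{p/q,(1-p)/(1-q)\}$. Each $A\in\{A^0,A^+,A^-,A^*\}$ satisfies*
$$A_p\le\rho^mA_q,\qquad|A_p-A_q|\le m\rho^m\frac{|p-q|}{\bar q}A_q.$$
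*Also, $A_q^*\le mA_q^0/\bar q$ and $\langle A_q^*\rangle\le2m$.*

*Proof.* (a) A matching has at most $m/2$ links, and $h_p^2/W_p\le(A_p^++A_p^-)/s$. Complementing all bits gives the symmetry, separately for each tag. Both monotonicity claims hold for every fixed $p$ and pass to the infimum. Together with $x^{2-\gamma}S(\varepsilon)\le S(x\varepsilon)\le S(\varepsilon)$, they give (4).

(b) The given matching yields $A_p^0\ge w2^{-m}p^{|\sigma|}$. A forced link accounts for one of the ones in $\sigma$, and each other request accounts for at most two. Hence $A_p^++A_p^-\le mp^{(|\sigma|-1)/2}$.

(c) Each $A_p$ is a nonnegative combination of products of at most $m$ factors $p$ or $1-p$. Change one factor at a time. Forcing a color removes one factor, which is at least $\bar q$, and there are at most $m$ requests. ∎

By (4), $\mathsf J$ is continuous and strictly increasing, and $e(\lambda x)\le\lambda e(x)$ for $\lambda\ge1$. Since $S(\varepsilon)\ge\varepsilon$, we have $\mathsf J(\varepsilon)\le2m\varepsilon$, so $\varepsilon_*\ge1/(mT)$. Thus (4) gives $\Lambda\le1+\log(mT)$. This proves the two auxiliary bounds in Theorem 2.

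### B.2 Proof of Theorem 1

In this subsection $(X,Y)$ denotes the losses of $a$ and $b$ on one request, with law $\mathsf P$. Put $D=X-Y$ and $V=1/\mathsf H(s)$. Then $V\ge s/(2m)$ and $n\ge1/(2ms)$, so rounding $n$ up to an integer changes only constants. Let
$$\operatorname{sep}(x,y)=\bigl\{t:\mathbf 1\{x>t\}\ne\mathbf 1\{y>t\}\bigr\},$$
an interval of length $|x-y|$.

**Step 1: a pilot sample.** Serve $a$ for $n$ plain rounds. For $t\in[0,1]$, let $p_t=\mathbb P(X>t)$ and $q_t=(1+\#\{i:X_i>t\})/(n+2)$. For the analysis, define
$$\rho=\sup_t\max\Bigl\{\frac{p_t}{q_t},\frac{1-p_t}{1-q_t}\Bigr\},\qquad \eta=\frac1{\sqrt s}\int_0^1\frac{|p_t-q_t|}{\sqrt{\bar p_t+1/n}}\,dt,\qquad \Gamma=\rho^{m+1}(1+\eta).$$

We claim that $\mathbb E\Gamma^2\lesssim1$. Represent the sample by uniform variables $\omega_i$, with $\{X_i>t\}=\{\omega_i<p_t\}$. Suppose $p_t/q_t>\lambda\ge6$ for some $t$. Then for some $j\ge1$ with $\lambda j/(n+2)<1$, fewer than $j$ of the $\omega_i$ lie below $\lambda j/(n+2)$. The expected count is at least $\lambda j/3\ge2j$, so Chernoff's inequality bounds this probability by $e^{-\lambda j/24}$. Sum over $j$ and treat the other ratio symmetrically. This shows that $\rho$ has an exponential tail with numerical constants.

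The binomial fourth moment gives $\|p_t-q_t\|_4\lesssim\sqrt{(\bar p_t+1/n)/n}$. Hence $\|\eta\|_4\lesssim(sn)^{-1/2}\lesssim1$, and Cauchy–Schwarz proves the claim.

We now condition on the pilot. It suffices to obtain conditional mean squared error $O(\Gamma^2V/n)$. Put $\delta_t=|p_t-q_t|/\bar q_t$. Since $\bar q_t\ge\max\{\bar p_t/\rho,1/(3n)\}$,
$$\delta_t\le\rho,\qquad\int_0^1\delta_t\sqrt{\bar p_t}\,dt\le4\rho\eta\sqrt s.\tag{5}$$

**Step 2: extreme thresholds and uninformative tags.** Put $K_1=2m^24^m$ and $K=2(1+K_1)$. Define
$$\mathcal T=\{t\in[0,1]:\bar q_t\ge KV\},\qquad\phi(x)=\int_{\mathcal T}\mathbf 1\{x>t\}\,dt.$$
Both $\phi(x)$ and $x-\phi(x)$ are 1-Lipschitz. Outside $\mathcal T$ we have $\bar p_t\le\rho KV$. By Minkowski's inequality, $X-\phi(X)$ has standard deviation at most $\sqrt{\rho KV}$. That of $Y-\phi(Y)$ is larger by at most $\sqrt s$. Thus $n$ further plain rounds per action estimate the difference of their means with mean squared error $O(\rho V/n)$.

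It remains to estimate $\theta=\mathbb E[\phi(X)-\phi(Y)]$, which satisfies $\theta^2\le s$. If $\mathcal T$ is empty, then $\theta=0$ and no records are needed. Assume otherwise.

Call a tag *live* if $\mathbb P(\pi=\emptyset\mid C)\le1/2$, and let $\kappa$ be the probability of a live tag. By Lemma 1(b), the other tags contribute at most $K_1/\bar q$ to $I(q,s)$. For $t\in\mathcal T$, definition (1) then shows that live tags contribute at least $1/(2V)$ to $\beta I(q_t,s)$. In particular, $\beta\kappa>0$.

From now on, the channel and $\langle\cdot\rangle$ are conditioned on a live tag. Put $I_t=\langle h_{q_t}^2/W_{q_t}\rangle$ and $U=2\beta\kappa V$. For $t\in\mathcal T$,
$$1/U\le I_t\le m/s,\qquad\bar q_t\ge s.\tag{6}$$
Let $k=\lceil2m^2\beta\kappa n\rceil$. Since $\beta\kappa n\ge U/(2s^2)\ge1/(2m)$,
$$k\ge m,\qquad k\asymp\beta\kappa n,\qquad k\gtrsim U/s^2,\qquad U/k\lesssim V/n.\tag{7}$$

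Open $\lceil6k/\kappa\rceil=O(\beta n)$ records. For each one, draw a fair sign $o$, and use the order $(a,b)$ if $o=1$ and $(b,a)$ otherwise. By Chebyshev's inequality, fewer than $3k$ records are live with probability at most $1/k$. In that case estimate $\theta$ by zero, which contributes at most $s/k\lesssim U/k$ to the mean squared error. Otherwise, retain the first $3k$ live records, which are i.i.d. from the conditioned channel. We will estimate $\theta$ from them with mean squared error $O(\Gamma^2U/k)$.

**Step 3: the statistic.** For $t\in\mathcal T$, define a function of the tag and pattern by
$$f_t=\frac{2h_{q_t}}{I_tW_{q_t}}.$$
We suppress the tag argument. By (6),
$$\langle f_th_{q_t}\rangle=2,\qquad\langle W_{q_t}f_t^2\rangle\le4U,\qquad|f_t|\le2U/s.\tag{8}$$

Partition $\mathcal T$ into *layers*, according to whether $q_t\le1/2$ and to the index $j\ge1$ for which $2^{-j-1}<\bar q_t\le2^{-j}$. Within a layer, $q_t$ and $1-q_t$ each vary by a factor of at most two. Let $G_t$ be the pointwise maximum of $|f_{t'}|$ over $t'$ in the layer of $t$. This is a finite maximum. We claim that
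$$\langle W_{q_t}G_t^2\rangle\lesssim U,\qquad\langle(A^+_{q_t}+A^-_{q_t})G_t\rangle\lesssim\sqrt{U/s}.\tag{9}$$

Since $h_q$ is a polynomial in $q$ of degree less than $m$, the functions $h_{q_{t'}}/W_{q_t}$ span a space of dimension at most $m$. Take an orthonormal basis $(\chi_i)$ of it for the inner product $\langle W_{q_t}\chi\chi'\rangle$. Within the layer, $W_{q_{t'}}\asymp W_{q_t}$ by Lemma 1(c). Cauchy–Schwarz therefore gives, almost everywhere,
$$|f_{t'}|\lesssim I_{t'}^{-1/2}\Bigl(\sum_i\chi_i^2\Bigr)^{1/2}\le\sqrt U\Bigl(\sum_i\chi_i^2\Bigr)^{1/2}.$$
This proves the first bound in (9). The second follows from it by Cauchy–Schwarz, because $s(A^++A^-)\le W$ and $\langle A^++A^-\rangle\le m$.

Define the window $g_t=sG_t/\sqrt U$. For a record with scores $z=(z_j)$, let $\sigma_t=(\mathbf 1\{z_j>t\})_j$ and set
$$F=o\int_{\mathcal T}\Phi_t\,dt,\qquad\Phi_t=f_t(\sigma_t)\,\mathbf 1\Bigl\{\min_j|z_j-t|\ge g_t(\sigma_t)\Bigr\}.$$

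For the analysis, give each request $i$ in the record its full pair $(X_i,Y_i)$. Call it *displaced at $t$* if $Y_i$ is one of the displayed scores and $t\in\operatorname{sep}(X_i,Y_i)$. In that case $|Y_i-t|\le|D_i|$, so the window ensures
$$i\text{ displaced at }t\quad\Longrightarrow\quad|\Phi_t|\le\sqrt U\,|D_i|/s.\tag{10}$$

**Step 4: its second moment.** We show that
$$\|F\|_2\lesssim\Gamma\sqrt U.\tag{11}$$
Let $\sigma_t^0$ be the pattern obtained by coloring each request $i$ with $\mathbf 1\{X_i>t\}$. Let $\sigma_t^i$ be the same pattern, except that request $i$ shows its actual thresholded scores. Split the integral defining $F$ according to the number of displaced requests.

*No displaced request.* This part is at most $\int_{\mathcal T}|f_t(\sigma_t^0)|\,dt$ in absolute value. By Lemma 1(c) and (8), its norm is at most
$$\sup_{t\in\mathcal T}\langle A_{p_t}^0f_t^2\rangle^{1/2}\le2\rho^{m/2}\sqrt U.\tag{12}$$

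*At least two displaced requests.* By (10), this part is at most $(\sqrt U/s)\sum_{i\ne i'}|D_i||D_{i'}|$. Requests are independent given $\pi$, so its norm is at most $m^2\sqrt U$.

*Exactly one displaced request.* By Cauchy–Schwarz, the square of this part is at most
$$m\sum_i|D_i|\int_{\mathcal T\cap\operatorname{sep}(X_i,Y_i)}f_t(\sigma_t^i)^2\,dt.$$
Given the pair of request $i$, the other colors are independent Bernoulli$(p_t)$ variables. Request $i$ is either a forced link or an unlinked slot with a forced color. The expectation is therefore at most
$$m\int_{\mathcal T}\mathbb E\bigl[|D|\mathbf 1\{t\in\operatorname{sep}(X,Y)\}\bigr]\,\bigl\langle(A^+_{p_t}+A^-_{p_t}+A^*_{p_t})f_t^2\bigr\rangle\,dt.$$
Lemma 1(c) and $\bar q_t\ge s$ give $A^+_{p_t}+A^-_{p_t}+A^*_{p_t}\lesssim\rho^mW_{q_t}/s$. So the second factor is $O(\rho^mU/s)$. The first integrates to at most $\mathbb ED^2\le s$. This proves (11).

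**Step 5: its response to one link.** Define
$$\mathsf R(x,y)=\mathbb E\sum_{\ell\in\pi}F^{\ell\leftarrow(x,y)},$$
where the superscript replaces $(X_\ell,Y_\ell)$ by $(x,y)$. Let $(X,Y)$ and $(X',Y')$ be independent draws from $\mathsf P$. We show that
$$\bigl\|\mathsf R(X,Y')-\phi(X)+\phi(Y')\bigr\|_2\lesssim\Gamma\sqrt U.\tag{13}$$

Fix $\ell$ and make the replacement. Put
$$\Xi_t=\frac{\sqrt U}s\sum_{i\ne\ell}|D_i|\mathbf 1\{t\in\operatorname{sep}(X_i,Y_i)\}.$$
Let $E_t$ be the event that $t$ is within distance $g_t(\sigma_t^\ell)$ of $x$, of $y$, or of some $X_i$ or $Y_i$ with $i\ne\ell$. Then
$$|\Phi_t|\le|f_t(\sigma_t^\ell)|+\Xi_t,\qquad|\Phi_t-f_t(\sigma_t^\ell)|\le2\Xi_t+G_t(\sigma_t^\ell)\mathbf 1_{E_t}.\tag{14}$$
If no other request is displaced, then $\sigma_t=\sigma_t^\ell$ and both bounds are immediate. If some $i\ne\ell$ is displaced, then (10) gives $|\Phi_t|\le\Xi_t$. Outside $E_t$ we then also have $g_t(\sigma_t^\ell)\le|D_i|$, so $|f_t(\sigma_t^\ell)|\le\Xi_t$.

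The terms $\Xi_t$ contribute $O(\sqrt U)$ to (13), because $\mathbb E[\int\Xi_t\,dt\mid\pi]\le m\sqrt U$.

For $t\notin\operatorname{sep}(x,y)$, use the first bound in (14). Such $t$ contribute nothing to $\phi(x)-\phi(y)$, and $\sigma_t^\ell=\sigma_t^0$ does not depend on $y$. At $x=X$, Jensen's inequality and (12) bound their total contribution by $O(\Gamma\sqrt U)$ in norm.

For $t\in\mathcal T\cap\operatorname{sep}(x,y)$, use the second bound. Averaging over $o$ and applying Lemma 1(c), (8), and (9) gives
$$\mathbb E\sum_{\ell\in\pi}o\,f_t(\sigma_t^\ell)=\tfrac12\operatorname{sign}(x-y)\langle f_th_{p_t}\rangle=\operatorname{sign}(x-y)+O\bigl(\rho^m\delta_t\sqrt{U/s}\bigr).\tag{15}$$
The leading term integrates to $\phi(x)-\phi(y)$. Two errors remain: the one in (15), and the window error
$$w_t=\mathbb E\sum_{\ell\in\pi}G_t(\sigma_t^\ell)\mathbf 1_{E_t}.$$

By (9), $w_t\lesssim\rho^m\sqrt{U/s}$. There is also an integrated bound on each layer $\mathcal L$. On $\mathcal L$, the functions $G_t=G$ and $g_t=g$ do not depend on $t$. Let $q$ be one of the values $q_t$ in the layer.

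Fix $o,C,\pi,\ell$ and a pattern $\sigma$. The event $\sigma_t^\ell=\sigma$ prescribes a color for each request other than $\ell$. Enlarge it to the event that each such request has its prescribed color at *some* threshold in $\mathcal L$. The enlarged event does not depend on $t$. Its probability is at most $(2\rho)^m$ times the probability of those colors at base rate $q$. On every outcome, the thresholds within $g(\sigma)$ of one of the at most $2m$ values defining $E_t$ have total length at most $4mg(\sigma)$. Summing over $\sigma$ and $\ell$ and averaging gives
$$\int_{\mathcal L\cap\operatorname{sep}(x,y)}w_t\,dt\lesssim\rho^m\langle(A_q^++A_q^-)Gg\rangle\le\rho^m\frac{\langle W_qG^2\rangle}{\sqrt U}\lesssim\rho^m\sqrt U.\tag{16}$$

Now take $(x,y)=(X,Y')$ and use $\operatorname{sep}(X,Y')\subset\operatorname{sep}(X,X')\cup\operatorname{sep}(X',Y')$.

- On $\operatorname{sep}(X',Y')$, both errors are pointwise $O(\rho^{m+1}\sqrt{U/s})$. The length of this interval has norm at most $\sqrt s$.
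- A threshold $t$ belongs to $\operatorname{sep}(X,X')$ with probability at most $2\bar p_t$. By Minkowski's inequality and (5), the error in (15) contributes $O(\rho^{m+1}\eta\sqrt U)$ there.
- A layer of index $j$ meets $\operatorname{sep}(X,X')$ with probability at most $2\rho2^{-j}$. By (16), the window error contributes $O(\rho^{m+1/2}\sqrt U\sum_j2^{-j/2})$ there.

Each contribution is $O(\Gamma\sqrt U)$, which proves (13).

**Step 6: removing the bias.** For pairs $u_j=(x_j,y_j)$, $j\le m$, let $\bar F(u_1,\dots,u_m)$ be the expectation of $F$ when $(o,C,\pi)$ is drawn and the requests are assigned to the $u_j$ by a uniformly random injection. Put
$$\Psi(u_1,\dots,u_m)=\bar F(u_1,\dots,u_m)-\frac1m\sum_j\{\phi(x_j)-\phi(y_j)\}.$$
This symmetric kernel is computable from the channel and the pilot. It satisfies $\int\Psi\,d\mathsf P^{\otimes m}=\mathbb EF-\theta$. By (6) and (8), $|\Psi|\lesssim U/s$.

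Let $\Psi_1(u)=\int\Psi(u,\cdot)\,d\mathsf P^{\otimes(m-1)}$. Jensen's inequality gives $\|\Psi_1\|_{L^2(\mathsf P)}\le\|F\|_2+\sqrt s$. The pair $u$ is assigned to a link, to an unlinked slot of either action, or to nothing. Separating these cases gives
$$m\Psi_1(x,y)=\mathsf R(x,y)-\phi(x)+\phi(y)+\psi_1(x)+\psi_2(y)+\psi_0.$$
By Jensen's inequality again, $\|\psi_1(X)\|_2$, $\|\psi_2(Y)\|_2$, and $|\psi_0|$ are at most $m(\|F\|_2+\sqrt s)$. Hence (11) and (13) imply
$$\|\Psi_1\|_{L^2(\mathsf P)}+\|\Psi_1\|_{L^2(\mathsf P_X\otimes\mathsf P_Y)}\lesssim\Gamma\sqrt U.\tag{17}$$

In a live record, some pair of slots is a link with posterior probability $\lambda\ge1/m^2$. Choose such a pair using only the tag, and let $(x,y)$ be its scores for $a$ and $b$. Their conditional law is $\lambda\mathsf P+(1-\lambda)\mathsf P_X\otimes\mathsf P_Y$. Let $y'$ be a score of $b$ from a second record. The random signed measure
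$$\xi=\lambda^{-1}\delta_{(x,y)}-(\lambda^{-1}-1)\delta_{(x,y')}$$
has mean $\mathsf P$ and total variation at most $2m^2$.

Use $2k$ records to form $k$ independent copies of $\xi$. Let $\widehat\Psi$ be the average of $\int\Psi\,d\xi_{i_1}\cdots d\xi_{i_m}$ over all $m$-element subsets of these copies. Then $\mathbb E\widehat\Psi=\mathbb EF-\theta$.

We use the following consequence of the variance formula of Hoeffding (1948). A U-statistic of degree $m$ on $k\ge m$ i.i.d. inputs, with symmetric kernel bounded by $L$ and first projection of variance $\zeta$, has variance at most $m^2\zeta/k+O(L^2/k^2)$. Here $L\lesssim U/s$. The first projection is $\int\Psi_1\,d\xi$, so (17) gives $\zeta\lesssim\Gamma^2U$. By (7),
$$\operatorname{Var}\widehat\Psi\lesssim\frac{\Gamma^2U}k+\frac{U^2}{s^2k^2}\lesssim\frac{\Gamma^2U}k.$$

Estimate $\theta$ by the mean of $F$ over the remaining $k$ records, minus $\widehat\Psi$. This is unbiased. By (11) and (7), its variance is $O(\Gamma^2U/k)=O(\Gamma^2V/n)$. Adding the estimate from Step 2 and averaging over the pilot proves Theorem 1. ∎

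### B.3 The upper bound in Theorem 2

Write $\varepsilon=\varepsilon_*$, and let $K_0\ge2$ be a sufficiently large constant. If $K_0\varepsilon>1$, the trivial regret bound $T$ suffices. Otherwise $\mathsf J(\varepsilon)=N\log(2N)/T$.

**Policy.** Start with all actions active. Run phases $u=1,\frac12,\frac14,\dots$ while $u\ge K_0\varepsilon$. In phase $u$:

1. Choose an anchor uniformly from the active set.
2. Compare every other active action with the anchor using Theorem 1, with $s=\min\{1,4S(u)\}$ and $n=K_2/(u^2\mathsf H(s))$. This choice is admissible for $K_2\ge1$, because $s\ge u$. Repeat each comparison $r_u=\lceil8\log(Nu^2/\varepsilon^2)\rceil$ times and take the median. The anchor's own estimate is zero.
3. Retain the actions whose estimates are within $u/4$ of the smallest estimate.

After the last phase, serve any survivor.

**Resources.** Lemma 1(a) gives $n\lesssim1/\mathsf J(u)$. By (4), the total number of exploration rounds is at most a constant times
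$$N\sum_u\frac{r_u}{\mathsf J(u)}\lesssim T\sum_u\frac\varepsilon u\Bigl(1+\log\frac u\varepsilon\Bigr)\lesssim T\,\frac{\log K_0}{K_0}.$$
The number of records satisfies the same bound multiplied by $\beta$. Choosing $K_0$ after $K_2$ keeps these counts below $T$ and $B$ on every path.

**Correctness.** Suppose phase $u$ starts with $a_*$ active and all active gaps at most $u$. Comparing both actions with $a_*$ shows that every active pair has squared-difference moment at most $s$. For large $K_2$, Chebyshev's inequality makes each comparison accurate to $u/8$ with probability at least $3/4$. By Hoeffding's inequality, all medians are that accurate except with probability $Ne^{-r_u/8}\le(\varepsilon/u)^2$. When they are, $a_*$ survives and every survivor has gap at most $u/2$.

**Regret.** Active sets only shrink, so a first failure in phase $u$ costs at most $Tu$ afterwards. Failures therefore contribute at most $\sum_uTu(\varepsilon/u)^2\lesssim T\varepsilon$. Without a failure, the final survivor contributes $O(T\varepsilon)$.

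Consider the phases that begin before any failure. Since the anchor is uniform, their expected regret is at most a constant times
$$\sum_a\sum_{u\ge\Delta_a}\frac{\Delta_a}u\cdot\frac{u\,r_u}{\mathsf J(u)}\le2N\max_u\frac{u\,r_u}{\mathsf J(u)}\lesssim\frac{N\log(2N)\,\Lambda\varepsilon}{\mathsf J(\varepsilon)}=\Lambda T\varepsilon.\qquad∎$$

### B.4 The lower bound in Theorem 2

Let $\Delta=c_0e(N/T)$ for a sufficiently small constant $c_0\le1/8$, and put $s=\min\{1/2,4S(\Delta)\}$. Then $s\ge4\Delta$ and $\mathsf H(s)\le2\mathsf H(S(\Delta))$. Choose $p\le1/2$ with $1/p+\beta I(p,s)\le2\mathsf H(s)$.

**The family.** A request is *special* with probability $s$. On an ordinary request, all actions share one Bernoulli$(p)$ bit. On a special request, their bits are independent. Under $P_0$ these independent bits are fair. Under $P_j$, the bit of action $j$ instead has mean $1/2-\Delta/s$. Losses are the bits divided by two.

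Under $P_j$, each $a\ne j$ has gap $\Delta/2$, and
$$\mathbb E(Y_a-Y_j)^2=s/8\le S(\Delta)/2\le S(\Delta/2).$$
Thus $P_1,\dots,P_N$ belong to the class. The reference $P_0$ need not.

**Information in one observation.** In a plain round serving $j$, the bit has a mean in $[p,1/2]$ under $P_0$. Under $P_j$ this mean falls by $\Delta$, which is at most half its value. The divergence is therefore $O(\Delta^2/p)$.

For a record involving $j$, let $Q_0(c,\sigma)$ and $Q_j(c,\sigma)$ be the pattern probabilities given the tag. Records with no special request, or with exactly one special request that is a link, show that $Q_0\gtrsim W_p$. Each special request has likelihood ratio within $2\Delta/s\le1/2$ of one, so $Q_j\ge2^{-m}Q_0$.

Expand according to the set of special requests. For a link with $j$ in the shadow slot, the special component changes by
$$\tfrac\Delta2\bigl(\delta_{(1,0)}-\delta_{(0,1)}+\delta_{(0,0)}-\delta_{(1,1)}\bigr).$$
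The coordinates are exchanged if $j$ is in production. For an unlinked slot of $j$, the change is $\Delta(\delta_0-\delta_1)$. Consequently,
$$Q_j-Q_0=\pm\tfrac\Delta2h_p+E_1+E_2+E_3,$$
with the following error terms.

- $E_1$ replaces by one the probability that all other requests are ordinary, in the discordant terms above. Thus $|E_1|\le ms\Delta(A_p^++A_p^-)\le m\Delta W_p$, and $\langle E_1^2/Q_0\rangle\lesssim\Delta^2$.
- $E_2$ collects the terms with exactly one special request, showing a single color. Thus $|E_2|\le\Delta A_p^*$, and Lemma 1(c) gives $\langle E_2^2/Q_0\rangle\lesssim\Delta^2/p$.
- $E_3$ collects the terms with at least two special requests. Let $Q_0'\le Q_0$ be the corresponding part of $Q_0$. Then $|E_3|\lesssim(\Delta/s)Q_0'$ and $\langle Q_0'\rangle\le m^2s^2$, so $\langle E_3^2/Q_0\rangle\lesssim\Delta^2$.

Bounding KL by $\chi^2$ shows that the divergence of a tagged record is
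$$O\bigl(\Delta^2\{1/p+I(p,s)\}\bigr).\tag{18}$$

**Adaptive policies.** Given an admissible policy, form a truncated policy that agrees with it until it would exceed $8B$ records, and uses only plain rounds afterwards. Under each $P_j$ with $j\ge1$, Markov's inequality shows that the two policies differ with probability at most $1/8$.

Let $\mathbb P_j$ be the transcript law of the truncated policy. A plain round involves one action, and a record involves two. The chain rule, (18), and (4) give
$$\sum_{j=1}^ND_{\rm KL}(\mathbb P_0\|\mathbb P_j)\lesssim T\Delta^2\{1/p+\beta I(p,s)\}\lesssim T\mathsf J(\Delta)\le c_0N.$$
For small $c_0$, Pinsker's inequality makes the average total variation at most $1/8$.

Under $\mathbb P_0$, the service counts of all actions sum to $T$. Hence, averaged over $j$, the original policy serves $j$ under $P_j$ at most $T/N+T/8+T/8\le3T/4$ times in expectation. Some $P_j$ therefore has regret at least $T\Delta/8$. ∎

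## C Supplement to Section 4: Degrees and examples

### C.1 Proof of Theorem 3

Constants here may depend on the channel and on $N,\gamma,v$.

If every tag allows the empty matching, there are no witnesses and $d=\infty$. Otherwise, fix a tag $c$ that excludes it. Choose an inclusion-minimal set $\mathcal K\subset\Omega_1$ that contains a linked slot of every matching possible under $c$. Let $\sigma$ be the indicator of $\mathcal K$.

Then $(c,\sigma)$ is a witness, and $A_p^-(c,\sigma)=0$ because all shadow slots show zero. By minimality, some possible matching links exactly one slot of $\mathcal K$. Forcing that link gives $A_p^+(c,\sigma)\gtrsim p^{|\mathcal K|-1}$. Therefore
$$p^{|\mathcal K|-1}\lesssim I_0(p)\le m\qquad(0<p\le1/2).$$
A rational function with these bounds satisfies $I_0(p)\asymp p^d$ on this interval, for an integer $0\le d<|\mathcal K|\le|\Omega_1|$. Exchanging the two sides gives $d<|\Omega_2|$.

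Witnesses have $A_p^0=0$ and contribute exactly $I_0(p)/s$ to $I(p,s)$. All other patterns contribute $O(1/p)$ by Lemma 1(b), since the positive matching probabilities have a positive minimum. Thus $\mathsf H(s)\asymp1$ if $d=\infty$. For finite $d$,
$$\mathsf H(s)\asymp\inf_{0<p\le1/2}\Bigl\{\frac1p+\frac{\beta p^d}s\Bigr\}\asymp\max\bigl\{1,(\beta/s)^{1/(d+1)}\bigr\}.$$

Since $S(\varepsilon)\asymp\varepsilon^{2-\gamma}$, it follows that
$$\mathsf J(\varepsilon)\asymp\max\bigl\{\varepsilon^2,(\beta\varepsilon^{2d+\gamma})^{1/(d+1)}\bigr\},\qquad e(N/T)\asymp\min\bigl\{T^{-1/2},(T^dB)^{-1/(2d+\gamma)}\bigr\}.$$
For $d=\infty$, only the first entries remain. If $d\ge1$, every power of $\varepsilon$ in $\mathsf J$ is at least $3/2$, so $\Lambda=O(1)$. Theorem 2 now gives all three claims. ∎

### C.2 Proof of Corollary 1

*Part 1.* Consider the pattern whose only one is in the shadow slot. For $p\le1/2$, it has $A_p^0\le Z$, $A_p^+=0$, and $2^{-m}(1-Z)\le A_p^-\le1$. Hence $I(p,s)\gtrsim\mathbb E[(1-Z)^2/(s+Z)]$. The lower bound follows from
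$$1+\frac{(1-Z)^2}{s+Z}\gtrsim\frac1{s+Z}.$$
For the upper bound, take $p=1/2$, so that $A_p^0\ge2^{-m}Z$ for every pattern. The function $x^2/(2^{-m}Z+sx)$ increases in $x$, and $A_p^++A_p^-\le2$. Thus $I(1/2,s)\lesssim\mathbb E[1/(s+Z)]$.

*Part 2.* Suppose a pattern has $x$ production ones and $y$ shadow ones. The largest number of disjoint agreeing links is
$$\min\{x,y\}+\min\{k+u_1-x,\ k+u_2-y\}.$$
This is at least $k$ exactly when $-u_2\le x-y\le u_1$. A link forced to $(1,0)$ therefore creates a witness exactly when all unlinked production slots show one and all unlinked shadow slots show zero. Such a pattern has $x-y=u_1+1$, so $A_p^-=0$. The other direction is symmetric. Hence
$$I_0(p)=k\{p^{u_1}(1-p)^{u_2}+p^{u_2}(1-p)^{u_1}\}.$$

*Part 3.* If $M_{\max}=k$, the empty matching is possible. Otherwise, the witnesses are the patterns with more than $M_{\max}$ discordant aligned pairs. One forced link creates a witness only if $M_{\max}$ links are deleted and all those pairs are discordant. This has probability $O(p^{M_{\max}})$, so $d\ge M_{\max}$. A pattern with $M_{\max}+1$ production ones and no shadow ones is a witness with $A_p^-=0$ and $A_p^+$ of order $p^{M_{\max}}$. So $d\le M_{\max}$. ∎

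### C.3 Proof of Proposition 1

By Corollary 1, $\mathsf H(s)\asymp1/s$. Thus $Te(N/T)=\Theta(1)$, and Theorem 2 gives $\mathfrak R=O(\log T)$.

For the lower bound, take $T$ large, $\Delta=T^{-2/3}$, and $p=\sqrt\Delta$. Give the two actions bits with the following joint law.

| $(1,1)$ | $(1,0)$ | $(0,1)$ | $(0,0)$ |
|---|---|---|---|
| $p-r$ | $r$ | $2\Delta$ | $1-p-2\Delta$ |

Let $P$ have $r=\Delta$ and $P'$ have $r=3\Delta$. Losses are the bits divided by five. Action 1 is optimal under $P$, and action 2 under $P'$. Both laws have gap $\Delta/5$ and squared-difference moment at most $\Delta/5$, so both belong to $\mathcal V_1(1,0)$.

A full request has divergence $O(\Delta)$. Hence so does any plain round or record serving action 2. A plain round serving action 1 has divergence zero.

In a record serving action 1, the two production bits have the same law under $P$ and $P'$. Condition on them.

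- If both are zero, the shadow law is unchanged.
- If exactly one is one, an event of probability at most $2p$, the shadow mean is near $1/2$ and changes by $\Delta/p$. The conditional divergence is $O(\Delta^2/p^2)$.
- If both are one, an event of probability $p^2$, the shadow bit is zero with probability $r/p$. The conditional divergence is $O(\Delta/p)$.

The total is $O(\Delta^2/p+p\Delta)=O(1/T)$.

Let $R$ be the larger of a policy's two regrets, and let $N_2$ count the rounds serving action 2. The transcript divergence is $O(1+\Delta\,\mathbb E_PN_2)=O(1+R)$. The Bretagnolle–Huber inequality states that
$$\mathbb P(E)+\mathbb P'(E^c)\ge\tfrac12\exp\{-D_{\rm KL}(\mathbb P\|\mathbb P')\}$$
for every event $E$ (Lattimore & Szepesvári, 2020, Theorem 14.2). Taking $E=\{N_2\ge T/2\}$ gives
$$2R\ge\frac{T^{1/3}}{20}\,\exp\{-O(1+R)\}.$$
Therefore $R\gtrsim\log T$. ∎
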